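\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\tP}{\widetilde P}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Distributed Reconstruction with a Squared Cosine Penalty:\\
A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Qin, Sun and Zhu reconstruct heterogeneous signals from distributed 1-bit measurements by least squares with a squared cosine penalty of weight $\lambda$. Their main theorem asserts the error rate $(p\log p/N)^{1/2}+p^{1/2}/n_j$, where $p$ is the dimension and $n_j$ and $N$ are the local and total sample sizes, even when the signals differ by a fixed angle $\theta$. This theorem cannot be proved at full strength, because it is false: with two nodes, the estimator can be inconsistent for every fixed $\lambda>0$. We give a short proof of a corrected theorem. With $\omega=\lambda/(1+\lambda)$, the angular error at node $j$ is at most a constant times
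\[
(1-\omega)(p/n_j)^{1/2}+\omega\{(p/N)^{1/2}+p^{1/2}/n_j+\theta\},
\]
simultaneously for all $\lambda\ge0$. The $\ell_2$ error has the further term $(\log p/n_j)^{1/2}$. Both added terms are necessary, the second up to its logarithm, and the original conclusions follow when $\omega\theta$ is small enough. The proof consists of two comparisons of objective values and one average of the first-order conditions. It needs neither invexity nor uniqueness of the minimizer.
\end{abstract}

\section{Introduction}\label{sec:intro}

In 1-bit compressive sensing \citep{BB08}, only the signs of linear measurements are kept, and the aim is to recover the direction of the signal. For Gaussian measurement vectors, ordinary least squares (LS) does so in spite of quantization, noise and sign flips. The underlying identity is due to \citet{Bri82}, and nonasymptotic bounds were given by \citet{PV16} and \citet{Hua18}.

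\citet{Li25} consider $m$ nodes whose signals point in similar directions. They couple the local LS problems by a squared cosine penalty and treat the resulting nonconvex problem through an invex relaxation. Their main result, Theorem 3.2 of that paper, states that a suitable penalty weight gives every node the accuracy of the pooled sample, provided only that no two signals are nearly orthogonal.

Known results for Euclidean heterogeneity point the other way. If $m$ parameters lie within distance $\theta$ of one another and each has $n$ observations, the minimax error is of order $(p/N)^{1/2}+\min\{\theta,(p/n)^{1/2}\}$ in the models of \citet{Che23} and \citet{DW23}. A heterogeneity term of this kind also appears in the rate stated by \citet{Li26} for a later, semiparametric estimator with a trace penalty. We show that the theorem of \citet{Li25} is indeed false, and we determine what their estimator does achieve.

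Our starting point is that the squared cosine penalty is the mean-regularization penalty of \citet{EP04}, applied to rank-one projection matrices. Shrinking projection matrices toward a common center was used, with a different norm, by \citet{TGF23}, whose bounds also contain a local term for the task-specific coefficients. The analysis closest to ours is that of \citet{Yu25}. They bound the error of mean regularization at each node for every penalty weight, and we follow their division into weak and strong coupling. Their argument relies on strong convexity of the objective, which is absent here.

The contributions are as follows.
\begin{enumerate}
\item Theorem \ref{thm:lower} refutes both inequalities in the main theorem of \citet{Li25}. It applies to every stationary point, so the failure is not caused by poor optimization.
\item Theorem \ref{thm:upper} is a corrected bound for the same estimator, under weaker conditions on the sample size and the angle. Its proof is elementary and uses only standard concentration facts. Corollary \ref{cor} recovers the original conclusions under one additional condition, which cannot be weakened in order.
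\item Theorem \ref{thm:minimax} shows that the corrected angular rate is minimax optimal for a suitable $\lambda$ when $m\le n$.
\end{enumerate}
We use no result of \citet{Li25}. The text available to us omits their proofs, so our objection is to the statement and not to a particular step. We do not examine their theorems on uniqueness and algorithmic convergence.

Section \ref{sec:method} describes the model and reformulates the objective. Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:conc} concludes. The theorems are proved in Appendix \ref{app}.

\section{Methodology development}\label{sec:method}

\subsection{Problem setup}

Let $p\ge2$. Node $j\in\{1,\dots,m\}$ observes $n_j$ i.i.d.\ pairs $(x_{i,j},y_{i,j})$ with
\begin{equation}\label{eq:model}
y_{i,j}=\xi_{i,j}\,\mathrm{sign}(x_{i,j}\T\beta_j^*+\varepsilon_{i,j}),\qquad x_{i,j},\beta_j^*\in\mR^p .
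\end{equation}
The sign $\xi_{i,j}\in\{\pm1\}$ equals $1$ with probability $q_j\ne1/2$, and the noise $\varepsilon_{i,j}$ has mean $0$ and variance $\sigma_j^2$. All the $x_{i,j}$, $\xi_{i,j}$ and $\varepsilon_{i,j}$ are independent. Put $N=\sum_jn_j$ and $n=\min_jn_j$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_S^2=v\T Sv$, and $\ang{u,v}$ for the angle between $u$ and $v$. For unit vectors $u$ and $v$,
\begin{equation}\label{eq:sine}
\sin\ang{u,v}=\min_{s\in\mR}\|su-v\|=\|(I-uu\T)v\|=2^{-1/2}\|uu\T-vv\T\|_F ,
\end{equation}
and $\|u-v\|\le2^{1/2}\sin\ang{u,v}$ if $u\T v\ge0$.

\subsection{Nonconvex aggregation}

Let $L_j(\beta)=n_j^{-1}\sum_i(y_{i,j}-x_{i,j}\T\beta)^2$. For $\lambda\ge0$, the estimator $(\hb_1,\dots,\hb_m)$ of \citet{Li25} is a global minimizer of
\begin{equation}\label{eq:G}
G_\lambda=\sum_{j=1}^mL_j(\beta_j)-\frac{\lambda}{2m}\sum_{j,k=1}^m\cos^2\ang{\beta_j,\beta_k}.
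\end{equation}
The cosine is undefined at the origin. We therefore write $\beta_j=s_ju_j$, with $s_j\in\mR$ and $\|u_j\|=1$, and measure all angles with $u_j$. In these coordinates $G_\lambda$ is smooth, and it attains its minimum whenever the matrices $S_j=n_j^{-1}\sum_ix_{i,j}x_{i,j}\T$ are positive definite. By continuity, a minimizer over nonzero vectors is also a minimizer over all $(s,u)$, so our results cover it.

\subsection{A reformulation with a common center}

Let $\tb_j$ be the local LS estimator, and put $P_j=u_ju_j\T$ and $\bar P=m^{-1}\sum_jP_j$.

\begin{prop}\label{prop}
If $(s,u)$ minimizes $G_\lambda$, then $(s,u,\bar P)$ minimizes
\begin{equation}\label{eq:F}
F(s,u,M)=\sum_{j=1}^m\Big\{\|s_ju_j-\tb_j\|_{S_j}^2+\frac\lambda2\|P_j-M\|_F^2\Big\},\qquad M\in\mR^{p\times p}.
\end{equation}
\end{prop}

\begin{proof}
We have $L_j(\beta)=\|\beta-\tb_j\|_{S_j}^2+L_j(\tb_j)$. The minimum of $\sum_j\|P_j-M\|_F^2$ is attained at $M=\bar P$ and equals $m-m^{-1}\sum_{j,k}(u_j\T u_k)^2$. Thus $\min_MF$ and $G_\lambda$ differ by a constant.
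\end{proof}

For fixed $M$ the nodes in \eqref{eq:F} decouple. This turns a bound on the average error into a bound at every node, without any convexity.

\section{Theoretical guarantees}\label{sec:theory}

We work under the four conditions of \citet{Li25}.
\begin{enumerate}
\item[(C1)] Each $x_{i,j}$ has distribution $\mathcal N(0,\Sigma)$.
\item[(C2)] The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
\item[(C3)] For some $0<r<R\le1$, every $n_j$ lies in $[rN,RN]$.
\item[(C4)] For some $0\le\theta<\pi/2$, all pairs satisfy $|\cos\ang{\beta_j^*,\beta_k^*}|\ge\cos\theta$.
\end{enumerate}
As in that paper, the signals are normalized by $\|\beta_j^*\|_\Sigma=1$. With $\phi$ the standard normal density, define
\[
a_j=E(y_{i,j}\,x_{i,j}\T\beta_j^*)=2(2q_j-1)E\phi(\varepsilon_{i,j}),\qquad a_{\min}=\min_j|a_j|,\qquad \omega=\frac{\lambda}{1+\lambda}.
\]
Then $0<|a_j|\le1$. For Gaussian noise, $a_j=(2q_j-1)\{\pi(\sigma_j^2+1)/2\}^{-1/2}$, which is their scaling factor. The statement under examination is the following.

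\begin{claim}[\citealp{Li25}, Theorem 3.2]
Assume (C1)--(C4). Suppose that each $n_j$ exceeds a constant multiple of $\max(p\log p,mr^{1/2})$ and that $\cos\theta$ exceeds a constant multiple of $(p\log p/n)^{1/2}$. Then, outside an event of probability $O(me^{-cp}+m/p^3)$,
\begin{equation}\label{eq:claim1}
\|\hb_j/a_j-\beta_j^*\|=O\{(1-\lambda)(p\log p/n_j)^{1/2}+\lambda(p\log p/N)^{1/2}+\lambda p^{1/2}/n_j\}.
\end{equation}
If moreover $|\alpha_0\lambda-1|\le r^{1/2}$, for a certain factor $\alpha_0$ that does not depend on the sample sizes, then
\begin{equation}\label{eq:claim2}
\|\hb_j/a_j-\beta_j^*\|=O\{(p\log p/N)^{1/2}+p^{1/2}/n_j\}.
\end{equation}
\end{claim}

\subsection{Failure of the stated bound}

By the \emph{reference model} we mean \eqref{eq:model} and (C1) with $\Sigma=I$, standard normal noise, $q_j=3/4$ and $n_j=n$ for all $j$. In this model \eqref{eq:sine} gives $\|\hb_j/a_j-\beta_j^*\|\ge\sin\ang{\hb_j,\beta_j^*}$. Let $e_1,e_2$ be the first two coordinate vectors.

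\begin{theo}[Lower bounds for the estimator]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold in the reference model with $m\ge2$ and $n\ge Cp$.
\begin{enumerate}
\item[(i)] Let the first $\lfloor m/2\rfloor$ signals equal $e_1$ and the others equal $e_1\cos\theta+e_2\sin\theta$. With probability at least $1-8me^{-p}$, for all $\lambda\ge0$, every stationary point of $G_\lambda$ satisfies
\[
\max_j\sin\ang{\hb_j,\beta_j^*}\ge c\,\omega\sin2\theta-C(p/n)^{1/2}.
\]
\item[(ii)] Let all signals equal $e_1$, and let $n$ exceed a threshold depending only on $p$. With probability at least $0.9-8me^{-p}$, for all $\lambda\ge0$, every stationary point of $G_\lambda$ satisfies
\[
\max_j\|\hb_j/a_j-\beta_j^*\|\ge c\{(1-\omega)(p/n)^{1/2}+n^{-1/2}\}.
\]
\end{enumerate}
\end{theo}

Part (i) refutes the Claim. Take $m=2$, $\theta=\pi/4$, $r=1/2$ and $R=1$. Fix $p$ so large that the exceptional probabilities in the Claim and in part (i) are all below $1/4$. Fix any $\lambda>0$, which may be taken in the range prescribed for \eqref{eq:claim2}, and let $n\to\infty$. The hypotheses of the Claim eventually hold, and the right-hand sides of \eqref{eq:claim1} and \eqref{eq:claim2} tend to zero. Yet the error at one of the two nodes stays above $c\omega/2$. The contradiction persists if the constants in \eqref{eq:claim1} and \eqref{eq:claim2} depend on everything except $n$. Its cause is that, at the true parameter, the gradient of the loss vanishes as $n$ grows while the gradient of the penalty does not.

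Part (ii) shows that, for constants independent of $m$, the Claim fails even with identical signals. Take $m=\lceil p\log^2p\rceil$, and let $p\to\infty$ with $n$ growing fast enough. Then \eqref{eq:claim2}, and \eqref{eq:claim1} at $\lambda=1$, assert an error of $o(n^{-1/2})$. Here the cause is that the penalty ignores lengths, so each node must estimate its length from its own data.

\subsection{Nonasymptotic error bound}

\begin{theo}[Corrected error bound]\label{thm:upper}
Assume (C1)--(C4) and $n\ge C_0p$, and put
\[
B_j=(1-\omega)(p/n_j)^{1/2}+\omega(p/N)^{1/2}+\omega p^{1/2}/n_j+\omega\theta .
\]
With probability at least $1-8me^{-p}$, for all $\lambda\ge0$, all global minimizers of $G_\lambda$ and all $j$,
\begin{equation}\label{eq:angle}
\sin\ang{\hb_j,\beta_j^*}\le CB_j .
\end{equation}
With probability at least $1-8me^{-p}-2m/p^3$, and with the same uniformity,
\begin{equation}\label{eq:vector}
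\|\hb_j/a_j-\beta_j^*\|\le C\{B_j+(\log p/n_j)^{1/2}\}.
\end{equation}
The constant $C_0$ depends only on $C_{\min}$, $C_{\max}$ and $a_{\min}$, and $C$ depends only on these and on $R/r$.
\end{theo}

The first three terms of $B_j$ are those of \eqref{eq:claim1}, with $\omega$ in place of $\lambda$ and without the logarithms. Theorem \ref{thm:lower} accounts for each change. Part (i) shows that $\omega\theta$ has the right order for $\theta\le\pi/4$. Part (ii) shows that the weight $1-\omega$ in \eqref{eq:vector} has the right order, as does the last term apart from its logarithm. We do not claim that $p^{1/2}/n_j$ is necessary; it is dominated by the pooled term when $m\le n$. Because the event does not depend on $\lambda$, the bounds also apply to a weight selected from the data.

\begin{coro}[Where the original conclusions hold]\label{cor}
In the setting of Theorem \ref{thm:upper}, suppose also that $\omega\theta=O\{(p\log p/N)^{1/2}\}$. The following hold with probability at least $1-8me^{-p}-2m/p^3$.
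\begin{enumerate}
\item[(i)] If constants may depend on $r$, then \eqref{eq:claim2} holds, and so does \eqref{eq:claim1} when $\lambda\le1$.
\item[(ii)] If $\lambda\ge m^{1/2}$ and $m\le p$, then \eqref{eq:claim2} holds with a constant that depends on $r$ and $R$ only through $R/r$. For the angular error, the condition $m\le p$ is not needed.
\end{enumerate}
\end{coro}

\begin{proof}
For (i), $n_j\ge rN$ makes every term of \eqref{eq:vector} $O\{(p\log p/N)^{1/2}\}$. This gives \eqref{eq:claim2}, and also \eqref{eq:claim1} because $n_j\le N$. For (ii), use $1-\omega\le m^{-1/2}$ and $mn_j\ge(r/R)N$.
\end{proof}

By Theorem \ref{thm:lower}(i) with $m=2$ and $\theta\le\pi/4$, a condition of this order on $\omega\theta$ is also necessary.

\subsection{Minimax optimality}

The next result is the 1-bit counterpart of the lower bound of \citet{Che23} for logistic regression. Its proof is a routine application of Fano's inequality.

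\begin{theo}[Minimax lower bound]\label{thm:minimax}
Consider the reference model with $n\ge p\ge5$. For every estimator $\widehat u$ of the direction of $\beta_1^*$ that uses the data of all nodes, there are signals satisfying (C4) for which, with probability at least $1/2$,
\[
\sin\ang{\widehat u,\beta_1^*}\ge\tfrac1{12}\max\big[(p/N)^{1/2},\ \min\{\theta,(p/n)^{1/2}\}\big].
\]
\end{theo}

For $m\le n$, the bound \eqref{eq:angle} attains this rate if we take $\lambda=0$ when $\theta\ge(p/n)^{1/2}$ and $\lambda\ge m^{1/2}$ otherwise. In particular, for a fixed angle $\theta>0$, no method improves on the order of the local rate in the worst case.

\section{Conclusions}\label{sec:conc}

The pooled rate asserted by \citet{Li25} does not hold under their hypotheses. The squared cosine penalty reduces the local error by a factor of order $1/(1+\lambda)$, at the price of a bias of order $\lambda\theta/(1+\lambda)$, and it does not help to estimate lengths. It improves the worst-case order of the error only when the signals are closer to one another than local LS can resolve. This is compatible with gains by a constant factor at moderate sample sizes, such as those in their experiments. Our upper bound concerns global minimizers, and we have not studied how to compute them.

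\appendix
\section{Proofs}\label{app}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below depend only on $C_{\min}$, $C_{\max}$ and $a_{\min}$. For vectors, $O(\cdot)$ refers to the norm. Put $\eta=(p/n)^{1/2}$. In Theorems \ref{thm:lower} and \ref{thm:upper}, the sample size condition lets us assume that $\eta$ is below any given constant.

Write $a_j\beta_j^*=s_j^*v_j$, where $v_j$ is a unit vector signed so that $v_j\T v_1\ge0$, and let $P_j^*=v_jv_j\T$. Then $|s_j^*|\asymp1$, and (C4) gives $\|v_j-v_1\|\le\theta$. Define
\[
g_j=\frac1{n_j}\sum_{i}x_{i,j}(y_{i,j}-a_jx_{i,j}\T\beta_j^*),\qquad z_j=|v_j\T g_j|.
\]
For $\hb_j=s_ju_j$, choose the signs so that $u_j\T v_j\ge0$, and put
\[
\Delta_j=s_ju_j-s_j^*v_j,\qquad h_j=S_j\Delta_j-g_j,\qquad \delta_j=\sin\ang{u_j,v_j},\qquad\delta=\max_j\delta_j .
\]
Thus $2h_j=\nabla L_j(\hb_j)$ and $\|u_j-v_j\|\asymp\delta_j$.

\subsection{Technical lemmas}

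\begin{lem}[Concentration]\label{lem:conc}
On an event $\mathcal E$ of probability at least $1-8me^{-p}$,
\begin{gather}
\|S_j-\Sigma\|+\|g_j\|\lesssim\eta\quad\text{for all }j,\label{eq:local}\\
\Big\|\frac1m\sum_js_j^*g_j\Big\|\lesssim\frac{\eta}{\sqrt m},\qquad
\frac1m\sum_jz_j\lesssim\frac1{\sqrt n}+\frac\eta{\sqrt m}.\label{eq:pooled}
\end{gather}
Also, $\max_jz_j\lesssim(\log p/n)^{1/2}$ with probability at least $1-2m/p^3$.
\end{lem}

\begin{proof}
We use three standard facts \citep[Sections 2.7, 2.8, 4.2 and 4.4]{Ver18}. First, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second, by Bernstein's inequality, independent centered variables with $\|Z_i\|_{\psi_1}\lesssim1$ satisfy, for fixed weights $b=(b_i)$,
\[
\Big|\sum_ib_iZ_i\Big|\lesssim\|b\|\sqrt t+\|b\|_\infty t\quad\text{with probability at least }1-2e^{-t}.
\]
Third, there is a set $\mathcal U$ of at most $9^p$ unit vectors such that $\|g\|\le2\max_{u\in\mathcal U}|u\T g|$ and $\|A\|\le2\max_{u\in\mathcal U}|u\T Au|$ for all vectors $g$ and symmetric matrices $A$.

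For an observation $(x,y)$ at node $j$, the centered Gaussian vector $x-(x\T\beta_j^*)\Sigma\beta_j^*$ is uncorrelated with $x\T\beta_j^*$, and is therefore independent of $y$. Hence $E(xy)=a_j\Sigma\beta_j^*$ and $Eg_j=0$. For a unit vector $u$, the variables $(u\T x)(y-a_jx\T\beta_j^*)$ and $(u\T x)^2-u\T\Sigma u$ are thus centered, with $\psi_1$ norm $O(1)$.

Take $t=4p$ and a union bound over $\mathcal U$. The weights $1/n_j$ give \eqref{eq:local}. The weights $s_j^*/(mn_j)$, for which $\|b\|^2+\|b\|_\infty\lesssim1/(mn)$, give the first bound in \eqref{eq:pooled}. For the second, $\sum_jz_j$ is the largest of the $2^m$ sums $\sum_j\pm v_j\T g_j$, so we use the weights $\pm1/(mn_j)$ and $t=m+p\le2mn$. Each of these $2m+2$ bounds fails with probability at most $2e^{-p}$. The last assertion follows from the weights $1/n_j$ and $t=3\log p$.
\end{proof}

From now on we work on $\mathcal E$. As $\eta$ is small, the eigenvalues of every $S_j$ are of order one.

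\begin{lem}[First-order conditions]\label{lem:foc}
Every stationary point of $G_\lambda$ satisfies
\begin{gather}
s_jh_j=\lambda(I-P_j)\bar Pu_j,\label{eq:foc}\\
|s_j-s_j^*|\lesssim\delta_j+z_j\asymp\|\Delta_j\|.\label{eq:length}
\end{gather}
In particular, $|s_j|\lesssim1$.
\end{lem}

\begin{proof}
Differentiating in $s_j$ gives $u_j\T h_j=0$. Differentiating in $u_j$ along the sphere gives $(I-P_j)(s_jh_j-\lambda\bar Pu_j)=0$. Together these give \eqref{eq:foc}. The first equation also reads
\[
u_j\T S_j\Delta_j=u_j\T g_j=v_j\T g_j+O(\delta_j).
\]
Substituting $\Delta_j=(s_j-s_j^*)u_j+O(\delta_j)$ yields $|s_j-s_j^*|+\|\Delta_j\|\lesssim\delta_j+z_j$. Conversely, $|s_j^*|\delta_j=\|(I-P_j)\Delta_j\|\le\|\Delta_j\|$, and the display then gives $z_j\lesssim\|\Delta_j\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

It suffices to prove that
\begin{equation}\label{eq:goal}
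\delta\lesssim(1-\omega)\eta+\omega\Big(\frac\eta{\sqrt m}+\frac\eta{\sqrt n}+\theta\Big).
\end{equation}
Indeed, (C3) gives $n\ge(r/R)n_j$ for every $j$, and hence $mn\ge(r/R)N$, so \eqref{eq:goal} implies \eqref{eq:angle}. Then \eqref{eq:vector} follows from \eqref{eq:length} and the last assertion of Lemma \ref{lem:conc}.

\medskip\noindent\textbf{Step 1: two comparisons.}
Let $\tP_j$ be the orthogonal projection onto $\tb_j=s_j^*v_j+S_j^{-1}g_j$. By \eqref{eq:local} and \eqref{eq:sine}, we have $\|\tb_j\|\asymp1$ and $\|\tP_j-P_j^*\|_F\lesssim\eta$, and every unit vector $u$ satisfies
\[
\min_s\|su-\tb_j\|_{S_j}^2\asymp\|uu\T-\tP_j\|_F^2 .
\]
Put $d_j=\|P_j-\tP_j\|_F$. By Proposition \ref{prop}, $(s,u,\bar P)$ minimizes $F$.

First compare it with the point where every direction is $v_1$, the lengths are optimal, and $M=P_1^*$. That point pays no penalty, so $\sum_kd_k^2\lesssim m(\eta+\theta)^2$. By the Cauchy--Schwarz inequality, for every $j$,
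\[
\|\bar P-\tP_j\|_F\le\frac1m\sum_k\big(d_k+\|\tP_k-\tP_j\|_F\big)\lesssim\eta+\theta .
\]
Next keep $M=\bar P$ and replace only $\hb_j$ by $\tb_j$. For a constant $c>0$, this gives
\[
c\,d_j^2\le\frac\lambda2\big(\|\tP_j-\bar P\|_F^2-\|P_j-\bar P\|_F^2\big)\le\lambda d_j\|\bar P-\tP_j\|_F-\frac\lambda2d_j^2 .
\]
Hence $d_j\lesssim\omega(\eta+\theta)$, and so
\begin{equation}\label{eq:crude}
\delta\lesssim\eta+\omega\theta .
\end{equation}
If $\lambda\le1$ or $\theta\ge\eta$, then $\eta\le2(1-\omega)\eta+\omega\theta$, and \eqref{eq:goal} is proved.

\medskip\noindent\textbf{Step 2: one average.}
Now let $\lambda>1$ and $\theta<\eta$. Put $\bar u=m^{-1}\sum_ku_k$ and $\rho=\max_j\|u_j-\bar u\|$. By \eqref{eq:crude} and \eqref{eq:length}, $\rho\lesssim\eta$ and $\|h_j\|\lesssim\eta$. Since $u_j\T u_k=1-\|u_j-u_k\|^2/2=1-O(\rho^2)$, equation \eqref{eq:foc} becomes
\[
s_jh_j=\frac\lambda m\sum_k\big\{(u_j\T u_k)u_k-(u_j\T u_k)^2u_j\big\}=\lambda\{\bar u-u_j+O(\rho^2)\}.
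\]
Take the $j$ that attains $\rho$. Since $\rho$ is small, we get $\rho\lesssim\eta/\lambda$. If instead we average over $j$, the linear terms cancel, so $\|m^{-1}\sum_js_jh_j\|\lesssim\lambda\rho^2\lesssim\eta/\lambda$.

By the definition of $h_k$, followed by \eqref{eq:local} and \eqref{eq:length},
\begin{align*}
s_k^*\Sigma\Delta_k&=s_kh_k+s_k^*g_k-(s_k-s_k^*)h_k-s_k^*(S_k-\Sigma)\Delta_k\\
&=s_kh_k+s_k^*g_k+O\{\eta(\delta+z_k)\}.
\end{align*}
Averaging over $k$ and using \eqref{eq:pooled}, we obtain
\begin{equation}\label{eq:avg}
\Big\|\frac1m\sum_ks_k^*\Delta_k\Big\|\lesssim\frac\eta\lambda+\frac\eta{\sqrt m}+\frac\eta{\sqrt n}+\eta\delta .
\end{equation}
Finally, fix $j$ with $\delta_j=\delta$. As $u_k=u_j+O(\rho)$ and $v_k=v_j+O(\theta)$,
\[
(I-P_j)\frac1m\sum_ks_k^*\Delta_k=-\Big\{\frac1m\sum_k(s_k^*)^2\Big\}(I-P_j)v_j+O(\rho+\theta).
\]
The first term on the right has norm of order $\delta$. With \eqref{eq:avg} and $\rho\lesssim\eta/\lambda$, this gives
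\[
\delta\lesssim\frac\eta\lambda+\frac\eta{\sqrt m}+\frac\eta{\sqrt n}+\theta+\eta\delta .
\]
The last term is absorbed on the left because $\eta$ is small. For $\lambda>1$ we have $1/\lambda\le2(1-\omega)$ and $1\le2\omega$, so \eqref{eq:goal} follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $f=(I-P_1^*)(m^{-1}\sum_kP_k^*)v_1$. For $j=1$, the right-hand side of \eqref{eq:foc} is $\lambda\{f+O(\delta)\}$. By \eqref{eq:length}, the left-hand side is
\[
-s_1^*g_1+s_1S_1\Delta_1-(s_1-s_1^*)g_1=-s_1^*g_1+O(\|\Delta_1\|).
\]
Therefore every stationary point satisfies
\begin{equation}\label{eq:low}
\|s_1^*g_1+\lambda f\|\lesssim\|\Delta_1\|+\lambda\delta .
\end{equation}

(i) Here $\|f\|=m^{-1}\lceil m/2\rceil\sin\theta\cos\theta\ge(\sin2\theta)/4$. Also $\|g_1\|\lesssim\eta$ and $\|\Delta_1\|\lesssim\delta+\eta$. Thus \eqref{eq:low} gives $\lambda\sin2\theta\lesssim(1+\lambda)\delta+\eta$, and division by $1+\lambda$ proves the assertion.

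(ii) Here $f=0$. With $D=\max_j\|\Delta_j\|$, \eqref{eq:length} gives $\delta+z_1\lesssim D$, and then \eqref{eq:low} gives $\|g_1\|\lesssim(1+\lambda)D$. Hence
\[
D\gtrsim(1-\omega)\|g_1\|+z_1\quad\text{on }\mathcal E.
\]
For an observation $(x,y)$ at node $1$, put $Z=e_1\T x$ and $\zeta=y-a_1Z$. The other coordinates of $x$ are independent of $(Z,\zeta)$. For fixed $p$, the central limit theorem therefore shows that $n^{1/2}g_1$ converges in law to a centered normal vector with covariance $\mathrm{diag}(E\zeta^2Z^2,E\zeta^2,\dots,E\zeta^2)$. These entries are positive absolute constants, since $\zeta Z\ne0$ almost surely. Apply the Chernoff bound $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$, valid for $0<t<1$, with $k=1$ and $k=p$ and a small absolute $t$. For an absolute $c>0$ and all large $n$, it follows that $\|g_1\|\ge c\eta$ and $z_1\ge cn^{-1/2}$ hold together with probability at least $0.9$. The law of $g_1$ does not involve $m$, so the threshold for $n$ depends only on $p$. Intersecting this event with $\mathcal E$ completes the proof.\qed

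\subsection{Proof of Theorem \ref{thm:minimax}}

We use Fano's inequality in the following form \citep[Section 15.3]{Wai19}. If each of $J$ laws has Kullback--Leibler divergence at most $K$ from one fixed law, then every test among them errs with probability at least $1-(K+\log2)/\log J$ under at least one of them.

Let $\mathcal W$ be a maximal $1/2$-separated subset of the unit ball of $\mR^{p-1}$. Comparing volumes gives $|\mathcal W|\ge2^{p-1}$. For $0<\tau\le1/2$, define the unit vectors
\[
\gamma_w=\big((1-\tau^2\|w\|^2)^{1/2},\ \tau w\big),\qquad w\in\mathcal W .
\]
They satisfy $\ang{\gamma_w,e_1}\le2\tau$ and $\|\gamma_w-e_1\|^2\le2\tau^2$. Distinct ones have positive inner product and distance at least $\tau/2$, so $\sin\ang{\gamma_w,\gamma_{w'}}>\tau/3$. By \eqref{eq:sine} the sine is a metric on lines, so an estimate with error below $\tau/6$ identifies $w$.

In the reference model with signal $\beta$, we have $\Pr(y=1\mid x)=1/4+\Phi(x\T\beta)/2\in[1/4,3/4]$, where $\Phi$ is the standard normal distribution function. The divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/\{b(1-b)\}$, and $\Phi'\le(2\pi)^{-1/2}$. Hence the divergence of one observation with signal $\gamma_w$ from one with signal $e_1$ is at most $2\|\gamma_w-e_1\|^2/(3\pi)\le\tau^2/2$.

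Consider two families indexed by $w$. In the first, all signals equal $\gamma_w$, and $\tau=(p/N)^{1/2}/2$. In the second, needed only if $\theta>0$, we take $\beta_1^*=\gamma_w$, all other signals equal to $e_1$, and $\tau=\min\{\theta,(p/n)^{1/2}\}/2$. Both families satisfy (C4). In both, the law of the whole sample has divergence at most $p/8$ from the law in which all signals equal $e_1$. Since $(p/8+\log2)/\{(p-1)\log2\}\le1/2$ for $p\ge5$, each family has a member under which the error is at least $\tau/6$ with probability at least $1/2$. Choosing the family with the larger $\tau$ proves the theorem.\qed

\end{document}
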